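\documentclass[draftcls,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eqtri}{\triangleq}
\newcommand{\bX}{\bm{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tcZ}{\tilde{\cZ}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bd}{\bar{d}}
\newcommand{\funcabs}[1]{\left\lVert#1\right\rVert}

\title{A Short Proof of the Universal Coding Theorem for Ergodic Sources
and Multiple Decoders with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuzuoka, Kimura, and Uyematsu studied lossy coding of a stationary ergodic
source for several decoders, where all alphabets are finite and a known
memoryless channel generates the side information and the targets. We give a
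short proof of their theorem that every achievable rate-distortion point can
be attained without knowing the law of the source. The proof uses only the
countability of the set of block codes and Birkhoff's ergodic theorem.
\end{abstract}

\section{Introduction}
Kuzuoka, Kimura, and Uyematsu \cite{KKU-ISIT,KKU} studied a system in which
one encoder describes a source $X$ to $J$ decoders by a common message of rate
$R$. Decoder $j$ combines the message with its own side information $Y_j$, and
must reproduce a target $Z_j$ within expected distortion $\Delta_j$. The
alphabets are finite, and the $Y_j$ and $Z_j$ are the outputs of a known
memoryless channel with input $X$. They showed that the law of the source need
not be known, first for memoryless sources \cite{KKU-ISIT} and then for
stationary ergodic sources \cite{KKU}. The model covers Wyner-Ziv coding
\cite{WZ}, coding with possibly absent side information \cite{HB}, and
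complementary delivery \cite{WWW}. For the Wyner-Ziv case, see also the
universal scheme of \cite{JVW}.

The only proof of the ergodic case that we know is the one in \cite{KKU}. There
the encoder searches for a block length of at most $\log\log n$, a code of that
length, and an offset that together pass $J$ distortion tests, and it declares
an error if none do. The rate is bounded by counting decoders. The error
probability is bounded by comparing overlapping with non-overlapping empirical
distributions and applying Markov's inequality to the offsets.

In this paper, we prove the same theorem without any of these estimates. We
list all block codes of admissible rate, and the encoder uses the best of the
first $n$. Each code is repeated along the input in a fixed pattern that spends
equal time at every offset. Its $J$ distortions then converge almost surely to
their expected values, and the theorem follows at once. Using all offsets also
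avoids a gap in the argument of \cite{KKU}: a good code may have no single
offset that suits all decoders (Remark~\ref{rem:offset} in the appendix).

Both ideas are classical in single-decoder coding. Building a universal code
from a slowly growing family of block codes goes back to Ziv \cite{Ziv},
Neuhoff, Gray, and Davisson \cite{NGD}, and Kieffer \cite{Kieffer}. Skipping
single letters in order to pass through all offsets is the device of Gallager
\cite[Sec.~9.8]{Gallager} (see also Berger \cite[Sec.~7.2]{Berger}), who
decomposes the blocked source into ergodic modes and designs a code for each
mode. Here one code is used throughout, so no decomposition is needed. From
\cite{KKU} we keep the idea of averaging the distortion over the known channel.
Our contribution is the short proof that results from this combination.

\section{Main Result}
We follow the setting of \cite{KKU}. Logarithms are binary,
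$x_a^b\eqtri(x_a,\dots,x_b)$, and $x^n\eqtri x_1^n$. Put
$\cJ\eqtri\{1,\dots,J\}$. The alphabets $\cX$ and $\cY_j,\cZ_j,\tcZ_j$
($j\in\cJ$) are finite and nonempty, and a subscript $\cJ$ denotes a $J$-tuple.

A \emph{source} is a stationary ergodic process $\bX=X_1X_2\dots$ on $\cX$. A
channel $W$ from $\cX$ to $\prod_j\cY_j\times\prod_j\cZ_j$ is fixed and known.
It produces the side information $Y_j^n$ and the targets $Z_j^n$ according to
\begin{equation}
 \Pr\{Y_\cJ^n=y_\cJ^n,\,Z_\cJ^n=z_\cJ^n\mid X^n=x^n\}
 =\prod_{i=1}^n W(y_{\cJ,i},z_{\cJ,i}|x_i).
 \label{eq:channel}
\end{equation}
Decoder $j$ has a distortion measure
$d_1^{(j)}\colon\tcZ_j\times\cZ_j\to[0,D_{\max}]$, where $D_{\max}<\infty$. On
sequences we put
$d_n^{(j)}(\tilde z^n,z^n)\eqtri\frac1n\sum_{i=1}^n d_1^{(j)}(\tilde z_i,z_i)$.

\begin{definition}
A \emph{code} $C=(\phi,\psi^{(1)},\dots,\psi^{(J)})$ of length $n$ consists of
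an encoder and $J$ decoders,
\[
 \phi\colon\cX^n\to\{1,\dots,M\},\qquad
 \psi^{(j)}\colon\{1,\dots,M\}\times\cY_j^n\to\tcZ_j^n.
\]
We write $\funcabs{\phi}\eqtri M$. The \emph{rate} of $C$ is
$\frac1n\log\funcabs{\phi}$, and its \emph{$j$-th distortion} on $\bX$ is
\[
 D^{(j)}(\bX,C)\eqtri
 \Exp\left[d_n^{(j)}\left(\psi^{(j)}(\phi(X^n),Y_j^n),Z_j^n\right)\right].
\]
\end{definition}

\begin{definition}\label{def:achievable}
Let $R\geq0$ and $\Delta_\cJ=(\Delta_1,\dots,\Delta_J)$. We call
$(R,\Delta_\cJ)$ \emph{achievable} for $\bX$ if, for every $\epsilon>0$ and all
large $n$, some code $C$ of length $n$ has rate at most $R+\epsilon$ and
satisfies $D^{(j)}(\bX,C)\leq\Delta_j+\epsilon$ for all $j\in\cJ$.
\end{definition}
\medskip

The result to be proved is Theorem~1 of \cite{KKU}.

\begin{theorem}\label{thm:main}
Given $(R,\Delta_\cJ)$ and $\delta>0$, there are codes
$\bar C_n=(\bar\phi_n,\bar\psi_n^{(1)},\dots,\bar\psi_n^{(J)})$ of lengths
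$n=1,2,\dots$ with the following property. If $(R,\Delta_\cJ)$ is achievable
for a stationary ergodic source $\bX$, then there is $n_0=n_0(\delta,\bX)$ such
that
\[
 \frac1n\log\funcabs{\bar\phi_n}\leq R+\delta
 \qquad\text{and}\qquad
 D^{(j)}(\bX,\bar C_n)\leq\Delta_j+\delta
\]
for all $n\geq n_0$ and all $j\in\cJ$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}
Put $\epsilon\eqtri\delta/2$. For each length, the codes of rate at most
$R+\epsilon$ form a finite nonempty set. List all of these codes as
$B_1,B_2,\dots$ in order of nondecreasing length, so that $B_k$ has length at
most $k$.

For a code $C$ of length $n$, define the conditional distortions and the
\emph{excess} by
\begin{align*}
 \bd^{(j)}(x^n,C)&\eqtri
 \Exp\left[d_n^{(j)}\left(\psi^{(j)}(\phi(x^n),Y_j^n),Z_j^n\right)
 \,\middle|\,X^n=x^n\right],\\
 e(x^n,C)&\eqtri\max_{j\in\cJ}\left\{\bd^{(j)}(x^n,C)-\Delta_j\right\}.
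\end{align*}
They are computed from \eqref{eq:channel} for every $x^n$, and do not depend on
the law of $\bX$. Note that $D^{(j)}(\bX,C)=\Exp[\bd^{(j)}(X^n,C)]$.

We extend a code $B$ of length $l\leq n$ to a code $B[n]$ of length $n$. Put
$m\eqtri\lfloor(n-l)/l^2\rfloor$. Apply $B$ to $m$ consecutive blocks, skip one
letter, and do this $l$ times in all. Thus $B[n]$ encodes and decodes each of
the $ml$ blocks
\[
 x_{il+s+1}^{il+s+l},\qquad 0\leq s<l,\quad sm\leq i<(s+1)m,
\]
separately with $B$. At the other $n-ml^2<l^2+l$ positions, each decoder
outputs a fixed letter. Since $ml^2\leq n$, the rate of $B[n]$ is at most that
of $B$.

The code $\bar C_n$ is as follows.
\begin{itemize}
 \item \emph{Encoder $\bar\phi_n$:} Given $x^n$, take the first
 $k\in\{1,\dots,n\}$ that minimizes $e(x^n,B_k[n])$. Send $k$ and the codeword
 that $B_k[n]$ assigns to $x^n$.
 \item \emph{Decoder $\bar\psi_n^{(j)}$:} Read $k$ and apply the $j$-th decoder
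 of $B_k[n]$.
\end{itemize}

\subsection{Optimality of the Code}
There are at most $n2^{n(R+\epsilon)}$ messages, so the rate of $\bar C_n$ is
at most $R+\delta$ as soon as $(\log n)/n\leq\epsilon$.

Let $(R,\Delta_\cJ)$ be achievable for $\bX$. By
Definition~\ref{def:achievable}, the list contains a code $B=B_k$, of length
$l$ say, with $D^{(j)}(\bX,B)\leq\Delta_j+\epsilon$ for all $j$. For $n\geq k$,
the code $B[n]$ is one of the encoder's candidates. Hence, for every $j$,
\begin{equation}
 D^{(j)}(\bX,\bar C_n)-\Delta_j
 \leq\Exp\left[e(X^n,\bar C_n)\right]
 \leq\Exp\left[e(X^n,B[n])\right].
 \label{eq:compare}
\end{equation}

The channel is memoryless and the distortion is additive. So each coded block
$a^l$ contributes $l\,\bd^{(j)}(a^l,B)$ to $n\,\bd^{(j)}(x^n,B[n])$, and each
other position contributes at most $D_{\max}$. For $m\geq1$ we have
$l/n\leq1/(ml)$, and therefore
\[
 \bd^{(j)}(X^n,B[n])\leq
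 \frac1{ml}\sum_{s=0}^{l-1}\ \sum_{i=sm}^{(s+1)m-1}
 \bd^{(j)}\left(X_{il+s+1}^{il+s+l},B\right)
 +\frac{(l^2+l)D_{\max}}{n}.
\]
Let $n\to\infty$, so that $m\to\infty$. By Lemma~\ref{lem:average} in the
appendix, the right side tends almost surely to
$\Exp[\bd^{(j)}(X^l,B)]=D^{(j)}(\bX,B)\leq\Delta_j+\epsilon$. As $\cJ$ is
finite, $\limsup_n e(X^n,B[n])\leq\epsilon$ almost surely. The excess is
uniformly bounded, so Fatou's lemma gives
\[
 \limsup_{n\to\infty}\Exp\left[e(X^n,B[n])\right]\leq\epsilon<\delta.
\]
Together with \eqref{eq:compare}, this proves Theorem~\ref{thm:main}.

\appendix
We use Birkhoff's theorem in the following form
\cite[Theorem~1.14]{Walters}. If $U$ is a measure-preserving map of a
probability space, not necessarily ergodic, and $f$ is integrable, then
$\frac1N\sum_{i=0}^{N-1}f\circ U^i$ converges almost surely to an integrable
function $g$ with $g\circ U=g$ almost surely and $\Exp[g]=\Exp[f]$.

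\begin{lemma}\label{lem:average}
Let $\bX$ be stationary and ergodic, let $l\geq1$, and let
$f\colon\cX^l\to\mathbb{R}$. Then, almost surely,
\begin{equation}
 \lim_{m\to\infty}\frac1{ml}\sum_{s=0}^{l-1}\ \sum_{i=sm}^{(s+1)m-1}
 f\left(X_{il+s+1}^{il+s+l}\right)=\Exp\left[f(X^l)\right].
 \label{eq:average}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We work on the space of infinite sequences with the law of $\bX$, which the
left shift $T$ preserves. Limits and identities below hold almost surely.
Regard $f$ as a function of the first $l$ coordinates, and put
$S_N\eqtri\sum_{i=0}^{N-1}f\circ T^{il}$, with $S_0=0$. By Birkhoff's theorem
for $U=T^l$, we have $S_N/N\to g$, where $g\circ T^l=g$ and $\Exp[g]=\Exp[f]$.
The inner sum in \eqref{eq:average}, divided by $m$, is
\[
 \frac{S_{(s+1)m}-S_{sm}}{m}\circ T^s
 \ \longrightarrow\ \bigl((s+1)g-sg\bigr)\circ T^s=g\circ T^s.
\]
So the limit in \eqref{eq:average} exists and equals
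$h\eqtri\frac1l\sum_{s=0}^{l-1}g\circ T^s$. From $g\circ T^l=g$ we get
$h\circ T=h$. Since $T$ is ergodic, $h$ is constant, and hence
$h=\Exp[h]=\Exp[g]=\Exp[f]$.
\end{IEEEproof}
\medskip

\begin{remark}\label{rem:offset}
The following example, which is not needed for the proof, shows why letters are
skipped. Let $\bX$ be $0101\dots$ or $1010\dots$ with equal probability; this
source is stationary and ergodic. Take $J=2$, constant side information,
$Z_1=Z_2=X$, and Hamming distortion. Let $B$ be the code of length $2$ with one
codeword whose decoders output $01$ and $10$, respectively. Its expected
distortions are $(\frac12,\frac12)$. Yet repeating $B$ at either fixed offset
gives the distortions $(0,1)$ or $(1,0)$ on every realization, whereas those of
$B[n]$ tend to $(\frac12,\frac12)$.

The appendix of \cite{KKU} argues that any code meeting the expected distortion
constraints has, with high probability, an offset at which all of them are
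nearly met. The example shows that this step can fail; Markov's inequality is
applied there to a quantity that may be negative. The statement of the theorem
is unaffected, as the proof above shows.
\end{remark}

\end{document}
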